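\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,times}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Te}{\mathsf{T}_e}
\newcommand{\He}{\mathsf{H}_e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
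\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Nearly First-Order Discretization in Contraction Norms for\\
Convex Gradient Flows and Directed Hypergraph Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion process on a directed hypergraph is a convex gradient flow whose resolvents are also nonexpansive in a second norm, the maximum norm. For flows of this kind, the implicit Euler scheme with step $h$ is known to have error $O(h)$ in the Hilbert norm. In the second norm, the classical bound is the $O(\sqrt h)$ of Crandall and Liggett.

In this work, we show that the first-order rate carries over, up to logarithms, to \emph{every} norm in which the resolvents are nonexpansive. In finite dimension, the error after $k$ steps is $O(h\ln(k+1)(1+\ln\kappa))$ times the initial speed, where $\kappa$ is the distortion between the two norms. This estimate and its dimension-free versions have two applications.

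1. For a directed hypergraph with stationary vertices and weights in binary, the diffusion from initial densities in $[-1,1]$ can be computed to error $\epsilon$ at every vertex, at any given time or in the limit. For input length $s$, the running time is $\epsilon^{-1}\poly(s,\log\frac1\epsilon)$. The exponent of $\epsilon$ is optimal under the Strong Exponential Time Hypothesis.

2. On bounded time intervals, the implicit Euler scheme has error $O(h\log\frac1h)$ in $L^p$, $1<p<\infty$, for nonlinear Dirichlet forms with initial velocity in $L^2\cap L^p$. It has error $O(h\log^2\frac1h)$ in $L^1$ for the Stefan and porous medium equations on the torus, for bounded data of bounded variation whose initial velocity is a finite measure.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Heat diffusion is a basic tool of spectral graph theory. On an undirected normal graph it is given by a matrix exponential, and so it can be computed efficiently. Nonlinear diffusions play the same role in the Cheeger inequalities for hypergraphs~\cite{Lou15,CLTZ18} and for directed normal graphs~\cite{Yos16}. Chan, Tang, Wu and Zhang~\cite{CTWZ17} unified these models in a diffusion on directed hypergraphs with stationary vertices, and showed how to determine all its time derivatives at a given instant. This describes the trajectory until the vertices next regroup, but it gives no bound on the work needed to reach a prescribed time.

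In this paper, we determine how that work depends on the required accuracy. The main step is a general error estimate for convex gradient flows, which also applies to degenerate parabolic equations.

\head{Diffusion on Directed Hypergraphs.}
In a directed hypergraph $H=(V,E,w)$, an edge $e$ has a non-empty tail $\Te\subseteq V$, a non-empty head $\He\subseteq V$, and a weight $w_e>0$. The edge is \emph{normal} if both sets are singletons. For a density vector $f\in\R^V$, let
\[
\Delta_e(f):=\max_{u\in\Te}f_u-\min_{v\in\He}f_v,
\qquad
\Q(f):=\frac12\sum_{e\in E}w_e\big([\Delta_e(f)]^+\big)^2,
\]
where $[x]^+:=\max\{x,0\}$. The densities on a set $T\subseteq V$ of \emph{stationary} vertices are fixed. Each vertex $u\in N:=V\setminus T$ has a weight $\omega_u>0$ and holds measure $\omega_uf_u$. An edge moves measure at rate $w_e[\Delta_e(f)]^+$ from the densest vertices of its tail to the least dense vertices of its head. The resulting process is the gradient flow of $\Q$ on $\R^N$ for the inner product $\ip fg_\omega:=\sum_{u\in N}\omega_uf_ug_u$.

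\head{Gradient Flows and Resolvents.}
More generally, an \emph{energy} is a proper, convex, lower semicontinuous function $\En$ on a real Hilbert space $(\Hs,\norm\cdot)$. We write $\A:=\partial\En$, and $\Sg_tf$ for the solution of $u'\in-\A u$ with $u(0)=f$. The \emph{resolvent} is
\[
\J_hf:=(\I+h\A)^{-1}f=\arg\min_x\Big\{\En(x)+\frac1{2h}\norm{x-f}^2\Big\},
\]
and the implicit Euler scheme approximates $\Sg_{kh}f$ by $\J_h^kf$. For hypergraphs, a resolvent is a convex quadratic program. We call a second norm $\norm\cdot_*$ \emph{compatible} if every $\J_h$ is nonexpansive in it. The maximum norm is compatible with $\Q$, and it is the relevant norm when each density is a predicted label.

\subsection{Our Contributions and Techniques}

\noindent\textbf{Existing Approaches and Their Limits.}
Let $a\in\A f$. Two general error bounds are classical:
\[
\norm{\J_h^kf-\Sg_{kh}f}_*\le 2h\sqrt k\,\norm a_*
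\qquad\text{and}\qquad
\norm{\J_h^kf-\Sg_{kh}f}\le O(h)\,\norm a .
\]
The first is due to Crandall and Liggett~\cite{CL71}. It uses only compatibility, and has order $\sqrt h$ at a fixed time. The second~\cite{Rul96,NSV00} uses only the gradient structure. It can be converted to the second norm at the price of the \emph{distortion}
\[
\kappa:=\max_{x\ne0}\frac{\norm x_*}{\norm x}\cdot\max_{x\ne0}\frac{\norm x}{\norm x_*}.
\]
For the maximum norm on a hypergraph, $\kappa^2=\omega(N)/\min_u\omega_u$, where $\omega(N):=\sum_{u\in N}\omega_u$. This is at least $|N|$, and it can be exponential in the input length. Our main result is that the two structures together reduce both $\sqrt k$ and $\kappa$ to logarithms. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}[Error in a Compatible Norm (Section~\ref{sec:error})]
\label{th:main}
Let $\En$ be an energy on a finite-dimensional space, and let $\norm\cdot_*$ be a compatible norm with distortion $\kappa$. Then, for all $f$, all $a\in\A f$, all $h>0$ and all integers $k\ge1$,
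\[
\norm{\J_h^kf-\Sg_{kh}f}_*\le C\,h\ln(k+1)\,(1+\ln\kappa)\,\norm a_* .
\]
\end{theorem}

\noindent\emph{Remarks.} No smoothness is required of the energy or of the norm. The power of $\ln\kappa$ cannot be lowered, even for linear flows. We do not know whether the factor $\ln(k+1)$ is needed.

\head{Proof Intuition.}
We join the Euler scheme to the flow by a continuous family of evolutions. The derivative along this family solves a linearized equation, and the velocity solves the same equation without its source term. As a result, the derivative along the family equals $\Psi'(0)a$, where $\Psi(z)$ is the solution operator of a \emph{linear} equation with a parameter~$z$. Compatibility bounds $\Psi(z)$ in the second norm for real~$z$. Symmetry of the Hessian bounds it in the Hilbert norm for complex~$z$. Bernstein's inequality then bounds $\Psi'(0)$ with a loss of only $\ln\kappa$.

The difficulty is to choose the family. If one simply varies the step size, then the discrete velocity is transported by Hessians averaged between consecutive iterates, while the perturbation is transported by Hessians at the iterates. For a rough energy these differ. We instead regard the scheme as the delay equation $x(t)=\J_hx(t-h)$ in continuous time, and we deform the distribution of the delay.

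\head{(1) Application to Computing the Diffusion.}
An \emph{instance} consists of a directed hypergraph, a set $T$, positive rational edge and vertex weights, a rational vector $f\in[-1,1]^V$, and a time $t$ that is a non-negative rational or $\infty$. All numbers are in binary, and $s$ is the length of the instance. In semi-supervised learning, $\Sg_\infty f$ is the minimizer of $\Q$ that the diffusion selects.

\begin{theorem}[Cost of Accuracy (Section~\ref{sec:compute})]
\label{th:compute}
Let $0<\epsilon\le\frac12$ denote the permitted additive error.
\begin{compactitem}
\item[1.] A deterministic algorithm computes every coordinate of $\Sg_tf$ to error $\epsilon$ in time $\epsilon^{-1}\poly(s,\log\frac1\epsilon)$.
\item[2.] Under the Strong Exponential Time Hypothesis (SETH), for no $\delta>0$ can a given coordinate be computed to error $\epsilon$ in time $\epsilon^{-(1-\delta)}\poly(s)$. This holds for directed normal graphs, both when $t\le|V|$ and when $t=\infty$.
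\end{compactitem}
\end{theorem}

\noindent\emph{Remarks.} Even for constant $\epsilon$, the two classical bounds give a number of steps that can be exponential in~$s$. Our hard instances use exponentially large weight ratios, and we make no lower bound claim for unweighted graphs.

\head{(2) Application to Nonlinear Parabolic Equations.}
The proof of Theorem~\ref{th:main} has versions that involve neither the dimension nor $\kappa$. They give the following rates for discretization in time. For $1<p<\infty$, let $p^*:=\max\{p,\frac p{p-1}\}$.

\begin{theorem}[Rates in $L^p$ and $L^1$ (Section~\ref{sec:pde})]
\label{th:pde}
Let $k\ge1$ be an integer.
\begin{compactitem}
\item[1.] Let $\En$ be an energy on a separable space $L^2(\Omega)$ over a $\sigma$-finite measure, and suppose that its resolvents are nonexpansive in $L^\infty$. Then, for $1<p<\infty$, $h>0$ and $a\in\A f\cap L^p$,
\[
\norm{\J_h^kf-\Sg_{kh}f}_p\le C\,p^*\,h\ln(k+1)\,\norm a_p .
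\]
\item[2.] Let $\varphi:\R\to\R$ be continuous and non-decreasing. Let $u_0$ be a bounded function of bounded variation on the torus $\mathbb T^d$, such that $\Delta\varphi(u_0)$ is a finite measure. Let $u$ be the semigroup solution of $\partial_tu=\Delta\varphi(u)$ with $u(0)=u_0$, and let $u_i-h\Delta\varphi(u_i)=u_{i-1}$. Then, for $0<h\le\frac12$,
\[
\norm{u_k-u(kh)}_1\le C(d,\varphi,u_0)\,h\,\ln\tfrac1h\,\ln(k+1).
\]
\end{compactitem}
\end{theorem}

The hypothesis on the resolvents in the first part holds for all nonlinear Dirichlet forms~\cite{CG03}, such as the energies of the $q$-Laplacian and of the total variation flow. The second part includes the porous medium equation and the Stefan problem, and it assumes nothing about the free boundary.

\subsection{Related Work}

\noindent\emph{Algorithms for Hypergraph Diffusion.}
Ikeda et al.~\cite{IMTY18} applied monotone operator theory to the hypergraph heat equation, and approximated it with error $O(\sqrt{ht})$ in a weighted $2$-norm. Ameranis et al.~\cite{ACDOT23} gave a discrete-time process with the same mixing guarantees as the continuous one. Yoshida~\cite{Yos26} evaluates a resolvent of an undirected hypergraph in randomized almost-linear time, for polynomially bounded data. Our upper bound concerns the number of resolvents needed.

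\smallskip
\noindent\emph{Error Estimates for Nonlinear Semigroups.}
First-order estimates in the Hilbert norm are proved in~\cite{Rul96,NSV00}. Nochetto and Savar\'e~\cite{NS06} treat accretive operators in Banach spaces, a class for which the order $\sqrt h$ is optimal. They obtain this order in $L^1$ for degenerate parabolic equations. We know of no better earlier rate in the generality of Theorem~\ref{th:pde}(2).

\smallskip
\noindent\emph{Sources of the Techniques.}
Combining a Hilbert space bound at complex times with a contraction bound at real times is Stein's method for linear symmetric Markov semigroups~\cite{Ste70}. Lemma~\ref{lemma:bb} adapts the asymptotic regularity bound of Baillon and Bruck~\cite{BB96} and its random walk proof~\cite{CSV14}; a continuous-time version appears in~\cite{BCP19}. The Hilbert norm case of Proposition~\ref{prop:speed} is Brezis's regularizing effect~\cite{Bre73}. Our lower bound uses iterated tent maps, which are familiar from depth separations for neural networks~\cite{Tel16}. Hardness for general Lipschitz differential equations was shown by Kawamura~\cite{Kaw10}.

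\head{Paper Organization.}
Section~\ref{sec:prelim} sets up compatible norms and the reduction to smooth energies. Section~\ref{sec:error} proves the error estimate, except for one stability lemma, which is proved in Section~\ref{sec:delay}. Sections~\ref{sec:compute} and~\ref{sec:pde} contain the applications.

\section{Gradient Flows with Compatible Norms}
\label{sec:prelim}

We use the following standard facts about energies; see~\cite{Bre73}.
\begin{compactitem}
\item[\textsf{(F1)}] Each $\J_\lambda$ is nonexpansive in $\norm\cdot$ and is the gradient of a convex function. The \emph{Yosida approximation} $\A_\lambda:=(\I-\J_\lambda)/\lambda$ satisfies $\A_\lambda x\in\A\J_\lambda x$. As $\lambda\to0$, its resolvents converge pointwise to those of~$\A$.
\item[\textsf{(F2)}] If $\A f\ne\emptyset$, then $\Sg_tf=\lim_k\J_{t/k}^kf$. At every $t\ge0$, the right derivative of $\Sg_tf$ is $-\A^\circ\Sg_tf$, where $\A^\circ x$ is the element of $\A x$ of least Hilbert norm.
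\item[\textsf{(F3)}] If the resolvents of a sequence of energies converge pointwise to those of $\En$, then the flows from any point in the domains of all the subdifferentials converge as well.
\item[\textsf{(F4)}] For all $g$ and $t>0$, we have $\En(\Sg_tf)\le\En(g)+\norm{f-g}^2/(2t)$.
\end{compactitem}

\begin{definition}[Compatible Norm]
A lower semicontinuous norm $\norm\cdot_*:\Hs\to[0,\infty]$ is \emph{compatible} with $\En$ if $\norm{\J_\lambda f-\J_\lambda g}_*\le\norm{f-g}_*$ for all $f,g\in\Hs$ and $\lambda>0$. In finite dimension, we require it to be finite.
\end{definition}

Let $\Sg^\lambda_t$ denote the \emph{Yosida flow}, which solves $u'=-\A_\lambda u=(\J_\lambda u-u)/\lambda$. Both $\Sg_t$ and $\Sg_t^\lambda$ are nonexpansive in every compatible norm. For $\Sg_t$ this follows from \textsf{(F2)}, and for $\Sg^\lambda_t$ from variation of constants and Picard iteration. In particular, along either flow, the speed is non-increasing in every compatible norm.

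\head{The Hypergraph Case.}
Take $\Hs=\R^N$ with $\ip\cdot\cdot_\omega$ and $\En=\Q$, where vectors are extended to $V$ by the fixed values $f_T$. The elements of $\A f$ are the vectors with coordinates
\begin{equation}
\label{eq:subgrad}
a_u=\frac1{\omega_u}\sum_{e\in E}w_e[\Delta_e(f)]^+\big(\alpha_e(u)-\beta_e(u)\big),\qquad u\in N.
\end{equation}
Here $\alpha_e$ is a probability vector on the maximizers of $f$ in $\Te$, and $\beta_e$ is one on the minimizers in $\He$. Hence $f'\in-\A f$ restates the diffusion rules of~\cite{CTWZ17}. We include the usual proof of the following fact.

\begin{lemma}[Maximum Norm Is Compatible]
\label{lemma:max}
The norm $\norm\cdot_\infty$ is compatible with $\Q$. If $f_T\in[-1,1]^T$, then the cube $[-1,1]^N$ is preserved by the resolvents and by the flow, and it contains a minimizer of $\Q$.
\end{lemma}

\begin{proof}
The function $([\alpha-\beta]^+)^2$ is submodular on $\R^2$, non-decreasing in $\alpha$ and non-increasing in $\beta$. Applying this to each edge gives $\Q(x\wedge y)+\Q(x\vee y)\le\Q(x)+\Q(y)$ on $\R^V$.

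Let $x:=\J_\lambda f$, $y:=\J_\lambda g$, $c:=\norm{f-g}_\infty$ and $r:=[x-y-c]^+$. Then $r$ vanishes on $T$. We have $x-r=x\wedge(y+c)$ and $y+r+c=x\vee(y+c)$. Since $\Q$ is invariant under adding constants, $\Q(x-r)+\Q(y+r)\le\Q(x)+\Q(y)$. Replacing $(x,y)$ by $(x-r,y+r)$ changes $\norm{x-f}^2+\norm{y-g}^2$ by $2\sum_u\omega_ur_u(f_u-g_u-c)\le0$. The minimizers that define $x$ and $y$ are unique, so $r=0$. By symmetry, $\norm{x-y}_\infty\le c$.

The second statement holds because truncation to $[-1,1]$ increases neither $\Q$ nor the distance to a point of the cube.
\end{proof}

\head{Reduction to Smooth Energies.}
An energy is \emph{smooth} if $\Hs$ has finite dimension and $\En$ is $C^\infty$ with bounded Hessian. In that case $\J_\lambda x$ and $\A_\lambda x=\A\J_\lambda x$ are smooth in $(\lambda,x)$ for $\lambda\ge0$. The Jacobian $P$ of $\J_\lambda$ at any point is self-adjoint, satisfies $0\preceq P\preceq\I$, and has operator norm at most $1$ in every compatible norm. We call a linear map of norm at most $1$ a \emph{contraction}.

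\begin{definition}[Approximating Sequence]
An \emph{approximating sequence} for $\norm\cdot_*$ is a sequence of self-adjoint operators $\Pi_j$ of finite rank that converges strongly to $\I$, such that each $\Pi_j$ is a contraction in both norms and $\norm\cdot_*$ is finite on its range. In finite dimension we take $\Pi_j=\I$.
\end{definition}

\begin{lemma}[Smooth Approximation]
\label{lemma:smooth}
Suppose that $\norm\cdot_*$ is compatible and has an approximating sequence, and let $a\in\A0$. Then $\A$ is obtained by three successive limits, in each of which the resolvents converge pointwise, from Lipschitz gradients $\B$ of convex functions with the following properties.
\begin{compactitem}
\item[1.] For some $j$, the map $\B$ preserves the range $Y$ of $\Pi_j$, and $\B0=\Pi_ja$.
\item[2.] On $Y$, it is the gradient of a smooth energy with which $\norm\cdot_*$ is compatible.
\end{compactitem}
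\end{lemma}

\begin{proof}
For $\delta>0$, let $G(x):=\J_\delta(x+\delta a)$, so that $G(0)=0$. Let $G_j(x):=\Pi_jG(\Pi_jx)$. Let $\widetilde G$ be the convolution of $G_j$ with a mollifier on $Y$, minus its value at $0$. All three maps are gradients of convex functions and are nonexpansive in both norms. Put
\[
\B x:=(x-\widetilde G(x))/\delta+\Pi_ja .
\]
This is a monotone Lipschitz gradient, it is smooth on $Y$, and it has the first property. For $x,y\in Y$,
\[
\norm{(x+\lambda\B x)-(y+\lambda\B y)}_*\ge(1+\tfrac\lambda\delta)\norm{x-y}_*-\tfrac\lambda\delta\norm{x-y}_*=\norm{x-y}_*,
\]
which proves compatibility.

First shrink the mollifier, and then let $j\to\infty$. In both limits the operators converge pointwise, and the final limit is $x\mapsto\A_\delta(x+\delta a)$. Pointwise convergence $\B_i\to\B_\infty$ of such maps gives convergence of the resolvents, because
$\norm{(\I+\lambda\B_i)^{-1}(x+\lambda\B_\infty x)-x}\le\lambda\norm{\B_\infty x-\B_ix}$.
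Finally, let $\delta\to0$ and use \textsf{(F1)}.
\end{proof}

\section{Error of the Implicit Euler Scheme}
\label{sec:error}

In this section we prove a dimension-free form of Theorem~\ref{th:main}. It says that the error is of nearly first order in the second norm, apart from a remainder that is exponentially small in the Hilbert norm.

We speak of the \emph{Markov case} if $\Hs=L^2(\Omega)$, $\norm\cdot_*=\norm\cdot_\infty$, and each $\Pi_j$ averages over finitely many disjoint sets of finite positive measure and is zero outside them.

\begin{theorem}[Splitting the Error]
\label{th:split}
Suppose that $\norm\cdot_*$ is compatible with $\En$ and has an approximating sequence. Let $a\in\A f$, and let $\K$ be either of the following sets:
\begin{compactitem}
\item[(a)] $\K=\{r_1+r_2:\ \norm{r_1}_*\le L\norm a_*,\ \norm{r_2}\le e^{-L}\norm a\}$, where $L\ge1$ and $\norm a_*<\infty$;
\item[(b)] in the Markov case, $\K=\{r\in\Hs:\ \norm r_p\le p^*\norm a_p\}$, where $1<p<\infty$ and $\norm a_p<\infty$.
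\end{compactitem}
Then, for all $h>0$ and all integers $k\ge1$,
\[
\J_h^kf-\Sg_{kh}f\in C\,h\ln(k+1)\cdot\K .
\]
\end{theorem}

In finite dimension, scale the second norm so that $\norm x\le\norm x_*\le\kappa\norm x$, and take $L=\ell:=1+\ln\kappa$ in~(a). Then
\begin{equation}
\label{eq:ball}
\K\subseteq\{r:\ \norm r_*\le2\ell\norm a_*\},
\end{equation}
so Theorem~\ref{th:split} implies Theorem~\ref{th:main}.

\head{Proof Strategy.}
The set $\K$ is convex, symmetric and closed. In case~(a) it is the sum of a weakly closed set and a weakly compact set, and in case~(b) Fatou's lemma applies. It does not grow when $a$ is replaced by $\Pi_ja$. We may translate so that $f=0$. By Lemma~\ref{lemma:smooth} and \textsf{(F3)}, it then suffices to treat smooth energies.

We therefore assume until the end of the proof that $\En$ is smooth and $a=\A f$. In the Markov case, $\Omega$ is now a finite weighted set. The Jacobians of the resolvents are self-adjoint contractions of $L^\infty$, and hence contractions of $L^1$ and of every $L^q$. Thus all the norms $\norm\cdot_q$ are compatible.

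We first compare the flow with the Yosida flow, and then compare the Yosida flow with the Euler scheme. Both comparisons rest on Lemma~\ref{lemma:derivative}.

\subsection{Admissible Families}

\begin{definition}[Domination and Admissible Family]
A vector $v\in\Hs$ is \emph{dominated} if it is no longer than $a$ in every compatible norm, including $\norm\cdot$. A family $\Psi(z)$ of linear operators on the complexification of $\Hs$ is \emph{admissible} if the following hold.
\begin{compactitem}
\item[1.] It is holomorphic near the disk $|z|\le1$, and its Hilbert operator norm is at most $5$ on this disk.
\item[2.] For $z\in[-1,1]$, it preserves $\Hs$ and is a contraction in every compatible norm.
\end{compactitem}
\end{definition}

\begin{lemma}[Derivative of an Admissible Family]
\label{lemma:derivative}
If $v$ is dominated and $\Psi$ is admissible, then $v\in\K$ and $\Psi'(0)v\in C\K$.
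\end{lemma}

\begin{proof}
The first statement is immediate from the definitions.

\emph{Case (a).} Let $d:=\lceil L\rceil$. By Bernstein's inequality, $|q'(0)|\le4d\max_{[-1/4,1/4]}|q|$ for real polynomials $q$ of degree at most $d$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-\frac14,\frac14]$, of total variation at most $4d$, such that $\int q\,d\nu=q'(0)$ for these polynomials. Put $r_1:=\int\Psi(z)v\,d\nu(z)$. Then $\norm{r_1}_*\le8L\norm a_*$.

By Cauchy's estimate, the Taylor coefficients of $\Psi(z)v$ have Hilbert norm at most $5\norm a$. On $[-\frac14,\frac14]$, the terms of degree above $d$ therefore sum to a vector of norm at most $\frac53\,4^{-d}\norm a$. Hence $r_2:=\Psi'(0)v-r_1$ satisfies $\norm{r_2}\le\frac{20}3\,d\,4^{-d}\norm a\le Ce^{-L}\norm a$.

\emph{Case (b).} The function $F(\zeta):=\Psi(\tanh(\pi\zeta/4))$ is bounded and holomorphic on the strip $|\operatorname{Im}\zeta|\le1$, and its $L^2$ operator norm there is at most $5$. For real $\zeta$, it is a real matrix that contracts $L^1$ and $L^\infty$. It therefore contracts every complex $L^q$.

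By Stein's interpolation theorem~\cite{Ste56}, its $L^p$ operator norm on the lines $\operatorname{Im}\zeta=\pm\alpha$ is at most $5^\alpha$ whenever $\frac1p=\frac{1-\alpha}q+\frac\alpha2$ for some $q\in[1,\infty]$. Such a $q$ exists for every $0\le\alpha\le2/p^*$. Cauchy's estimate on the disk of radius $2/p^*$ now bounds the $L^p$ operator norm of $F'(0)=\frac\pi4\Psi'(0)$ by $5p^*/2$.
\end{proof}

\begin{lemma}[Error of the Yosida Flow]
\label{lemma:yosida}
For all $\lambda>0$ and $t\ge0$, we have $\Sg_t^\lambda f-\Sg_tf\in C\lambda\K$.
\end{lemma}

\begin{proof}
Let $u(\tau):=\Sg^\lambda_\tau f$. Let $P(\tau)$ be the Jacobian of $\J_\lambda$ at $u(\tau)$, so that $B(\tau):=(\I-P(\tau))/\lambda$ is the Jacobian of $\A_\lambda$. Differentiating $\A_\lambda x=\A(x-\lambda\A_\lambda x)$ in $x$ and in $\lambda$ gives
\[
\partial_\lambda\A_\lambda x=-(D_x\A_\lambda)\,\A_\lambda x .
\]
Hence $v:=\A_\lambda u$ and $y:=\partial_\lambda u$ satisfy
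\[
v'=-Bv,\qquad y'=-By+Bv,\qquad y(0)=0 .
\]
Let $\Psi(z)$ be the solution operator of $\xi'=-(1-z)B(\tau)\xi$ from time $0$ to time $t$. Differentiating this equation at $z=0$ shows that $y(t)=\Psi'(0)\A_\lambda f$.

The family $\Psi$ is entire. For $|z|\le1$, it contracts the Hilbert norm, because $B\succeq0$ and $\operatorname{Re}(1-z)\ge0$. For real $z\le1$, the equation reads $\xi'=c(P\xi-\xi)$ with $c\ge0$, so $\Psi(z)$ contracts every compatible norm. Thus $\Psi$ is admissible.

The vector $\A_\lambda f=(\J_\lambda(f+\lambda a)-\J_\lambda f)/\lambda$ is dominated. Lemma~\ref{lemma:derivative} gives $\partial_\lambda\Sg^\lambda_tf\in C\K$ for every $\lambda>0$. We integrate from $\lambda=0$.
\end{proof}

\subsection{Deforming the Delay}

For a function $\xi$ of time, we define a unit delay, an exponential average and a uniform average:
\[
(\D\xi)(t):=\xi(t-1),\qquad
(\X\xi)(t):=\int_0^\infty e^{-r}\xi(t-r)\,dr,\qquad
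(\U\xi)(t):=\int_0^1\xi(t-r)\,dr .
\]
For $\theta\in[0,1]$, let $\M_\theta:=(1-\theta)\D+\theta\X$. Suppose that $P(t)$ is a measurable family of self-adjoint operators on $\Hs$ with $0\preceq P(t)\preceq\I$. For a complex number $z$ and a complex vector $v$, consider
\begin{equation}
\label{eq:delay}
\xi(t)=v\quad(t\le0),\qquad
\xi(t)=P(t)\big(\M_\theta\xi+z(\X-\U)\xi\big)(t)\quad(0<t\le k).
\end{equation}
In the norm $\sup_{0<t\le k}e^{-t}\norm{\xi(t)}$, the right side has Lipschitz constant at most $\frac12+\frac32|z|$. Hence, for $|z|<\frac13$, Picard iteration converges to a unique bounded solution $\xi_z$, which is holomorphic in $z$.

\begin{proof}[Proof of Theorem~\ref{th:split}]
After replacing $\En$ by $h\En$, we may assume that $h=1$. Write $\J:=\J_1$. For $\theta\in[0,1]$, define $x_\theta$ by
\[
x_\theta(t)=f-ta\quad(t\le0),\qquad
x_\theta(t)=\J\big((\M_\theta x_\theta)(t)\big)\quad(0\le t\le k).
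\]
The two formulas agree at $t=0$, because $\J(f+a)=f$. On each interval $[i,i+1]$, the function $u:=\X x_\theta$ is determined by the ordinary differential equation
\[
u'(t)=\J\big((1-\theta)x_\theta(t-1)+\theta u(t)\big)-u(t).
\]
By induction on $i$, the function $x_\theta(t)$ exists, is continuous, and is smooth in $(\theta,t)$ on each $[0,1]\times[i,i+1]$. At the two ends of the family,
\begin{equation}
\label{eq:ends}
x_0(k)=\J^kf,\qquad(\X x_1)(k)=\Sg^1_k(f+a).
\end{equation}

\noindent\emph{Linearization.}
Fix $\theta>0$, and let $P(t)$ be the Jacobian of $\J$ at $(\M_\theta x_\theta)(t)$. We ignore integer times, at which $x_\theta$ may have corners. The function $\xi:=-\partial_tx_\theta$ solves~\eqref{eq:delay} with $z=0$ and $v=a$. Integration gives $\X x_\theta-x_\theta=\X\xi$ and $\D x_\theta-x_\theta=\U\xi$. Therefore $y:=\partial_\theta x_\theta$ vanishes for $t\le0$, and for $t>0$ it satisfies
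\begin{equation}
\label{eq:y}
y=P\big(\M_\theta y+(\X-\D)x_\theta\big)=P\big(\M_\theta y+(\X-\U)\xi\big).
\end{equation}
This is the derivative of~\eqref{eq:delay} at $z=0$. By uniqueness, $y=\partial_z\xi_z|_{z=0}$.

\smallskip
\noindent\emph{An admissible family.}
Keep $P$ fixed, and let $v$ be arbitrary. The operator $\M_\theta+z(\X-\U)$ is convolution with the measure
\[
(1-\theta)\delta_1+\big((\theta+z)e^{-r}-z\mathbf 1_{[0,1]}(r)\big)\,dr
\]
on $[0,\infty)$. For real $z$ with $|z|\le\theta/4$, this is a probability measure. For such $z$ and real $v$, Picard iteration from the constant function $v$ shows that $\xi_z(t)$ is no longer than $v$ in any compatible norm. In particular, $\xi(t)$ is dominated.

Lemma~\ref{lemma:stable} below gives an absolute constant $c\in(0,\frac14]$ such that $\norm{(\U\xi_z)(k)}\le5\norm v$ for all complex $|z|\le c\theta$. Hence $\Psi(z)v:=(\U\xi_{c\theta z})(k)$ is an admissible family. By Lemma~\ref{lemma:derivative},
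\begin{equation}
\label{eq:large}
\partial_\theta(\U x_\theta)(k)=(\U y)(k)=\frac1{c\theta}\Psi'(0)a\in\frac C\theta\K .
\end{equation}

\noindent\emph{Small $\theta$.}
Let $b(t):=4(t+1)$ for $t>0$, and $b(t):=0$ otherwise. For $t>0$, we have $b(t)-b(t-r)\ge4\min\{r,1\}$. The mean of $\min\{r,1\}$ under the kernel of $\M_\theta$ is at least $1-1/e$, so $\M_\theta b+2\le b$ for $t>0$. Picard iteration in~\eqref{eq:y} then shows that $y(t)/b(t)$ is dominated. Consequently,
\begin{equation}
\label{eq:small}
\partial_\theta(\U x_\theta)(k)\in4(k+1)\K .
\end{equation}

\noindent\emph{Conclusion.}
We integrate~\eqref{eq:small} over $\theta\le\frac1{k+1}$ and~\eqref{eq:large} over the remaining range. This gives
\[
(\U x_1)(k)-(\U x_0)(k)\in C\ln(k+1)\K .
\]
The velocity of $x_\theta$ is dominated for every $\theta\in[0,1]$, by the argument above with $z=0$. Hence $(\U x_\theta)(k)-x_\theta(k)$ and $(\X x_1)(k)-x_1(k)$ are dominated. So is $\Sg_k^1(f+a)-\Sg_k^1f$. By~\eqref{eq:ends}, we obtain $\J^kf-\Sg^1_kf\in C\ln(k+1)\K$. Lemma~\ref{lemma:yosida} with $\lambda=1$ completes the proof.
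\end{proof}

\head{Dependence on the Distortion.}
We show that $1+\ln\kappa$ in Theorem~\ref{th:main} cannot be replaced by a smaller power of itself. Let $\Hs$ consist of the polynomials $f=\sum_{j\le d}c_jx^j$, with the Euclidean norm of the coefficients, and let $\En(f):=\frac12\sum_jjc_j^2$. Then $\A f=xf'$ and $\Sg_tf(x)=f(e^{-t}x)$. The resolvents are averages of the maps $\Sg_t$, so the maximum norm on $[0,1]$ is compatible. Its distortion is $e^{O(d)}$.

Let $d$ be large and odd, and choose $f$ so that $a=\A f$ is the Chebyshev polynomial of degree $d$. Then $\norm a_*=1$. Choose a zero $x_0\in[\frac14,\frac1e]$ of $a$, and put $\psi(t):=(\Sg_tf)(ex_0)$. We have $|\psi''(1)|=|x_0a'(x_0)|\ge d/4$, and Markov's inequality gives $|\psi'''|\le2d^4$ on $[0,\infty)$.

For $h=1/k$, the value $(\J_h^kf)(ex_0)$ is the mean of $\psi$ under a gamma distribution with mean $1$ and variance~$1/k$. By Taylor's formula, the error is at least $\frac d{8k}-O(d^4k^{-3/2})$. For $k=d^7$ this is $\Omega(hd)$, whereas $\ln(k+1)=O(\ln d)$.

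\section{Stability of the Delay Equation via an Energy Estimate}
\label{sec:delay}

In this section we prove the Hilbert norm bound used above. The exponential part of the delay dissipates energy at a rate proportional to $\theta$. We show that this dissipation absorbs a complex perturbation of size~$c\theta$.

\begin{lemma}[Stability for Complex Parameters]
\label{lemma:stable}
There is an absolute constant $c\in(0,\frac14]$ such that, for all $k\ge1$, $0<\theta\le1$ and complex $|z|\le c\theta$, the solution of~\eqref{eq:delay} satisfies $\norm{(\U\xi)(k)}\le5\norm v$.
\end{lemma}

\begin{proof}
Inner products are linear in the first argument, and all implied constants are absolute. Let $\eta:=\X\xi$ and $q:=\xi-\eta$. Then $\eta'=q$ almost everywhere, and for $t\le0$ we have $\eta=v$ and $q=0$. Define
\[
R^2:=\int_0^k\norm q^2dt,\qquad
\Lambda:=R^2+\norm{\eta(k)}^2+\norm v^2,\qquad
Z:=\int_0^k\ip q\eta\,dt,\qquad
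Y:=\int_{k-1}^k\norm\xi^2dt .
\]
We have $\operatorname{Re}Z=\frac12(\norm{\eta(k)}^2-\norm v^2)=O(\Lambda)$. On $[k-1,k]$ we have $\norm\eta\le\norm{\eta(k)}+R$. Hence $\sqrt Y\le\norm{\eta(k)}+2R$, and so $Y\le5\Lambda$.

\head{Shifted Inner Products.}
We claim that, for $0\le r\le1$,
\begin{equation}
\label{eq:shift}
\int_0^k\ip{q(t-r)}{\xi(t)}\,dt=Z+O(\Lambda).
\end{equation}
The left side equals $\int_0^{k-r}\ip{q(t)}{\xi(t+r)}\,dt$, and
\[
\xi(t+r)=\eta(t)+q(t+r)+\int_0^rq(t+\sigma)\,d\sigma .
\]
By the Cauchy--Schwarz inequality, the last two terms contribute at most $2R^2$ in absolute value. The first term contributes $Z-\int_{k-r}^k\ip q\eta\,dt$, and the last integral has absolute value at most $R(\norm{\eta(k)}+R)$. This proves~\eqref{eq:shift}.

Since $\xi(t)-\xi(t-r)=q(t)-q(t-r)+\int_0^rq(t-\sigma)\,d\sigma$, it follows that
\begin{equation}
\label{eq:I}
I(r):=\int_0^k\ip{\xi(t)-\xi(t-r)}{\xi(t)}\,dt=rZ+O(\Lambda),\qquad0\le r\le1 .
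\end{equation}
We also have $\int_0^k\ip{\xi-\X\xi}\xi\,dt=Z+R^2$.

\head{Using Self-Adjointness.}
Write~\eqref{eq:delay} as $\xi=Pm$, where $m:=\M_\theta\xi+z(\X-\U)\xi$. Then $\ip{\xi-m}\xi=-\ip{P(\I-P)m}m$ is real and non-positive. Moreover,
\[
\xi-m=(1-\theta)(\xi-\D\xi)+\theta(\xi-\X\xi)+z\big((\xi-\X\xi)-(\xi-\U\xi)\big).
\]
After integration over $[0,k]$, we find that $F+zG$ is real and non-positive, where by~\eqref{eq:I},
\begin{align*}
F&:=(1-\theta)I(1)+\theta(Z+R^2)=Z+O(\Lambda),\\
G&:=Z+R^2-\int_0^1I(r)\,dr=\tfrac12Z+O(\Lambda).
\end{align*}
Taking imaginary parts gives $\operatorname{Im}\big((1+\frac z2)Z\big)=O(\Lambda)$. Since $|z|\le\frac14$ and $\operatorname{Re}Z=O(\Lambda)$, we get $Z=O(\Lambda)$. Thus $|G|\le C_0\Lambda$ for an absolute constant $C_0\ge1$. Taking real parts now gives
\begin{equation}
\label{eq:upper}
\operatorname{Re}F\le C_0|z|\Lambda .
\end{equation}

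\head{Using the Dissipation.}
We have $\operatorname{Re}I(1)\ge\frac12\int_0^k(\norm{\xi(t)}^2-\norm{\xi(t-1)}^2)\,dt=\frac12(Y-\norm v^2)$. Together with the formula for $\operatorname{Re}Z$, this yields
\[
\operatorname{Re}F\ge\tfrac12(1-\theta)Y+\tfrac12\theta\Lambda-\norm v^2 .
\]
Set $c:=1/(4C_0)$. Comparison with~\eqref{eq:upper} gives $\frac12(1-\theta)Y+\frac14\theta\Lambda\le\norm v^2$. Therefore
\[
\norm{(\U\xi)(k)}^2\le Y\le(1-\theta)Y+5\theta\Lambda\le20\norm v^2 .\qedhere
\]
\end{proof}

\section{Computing the Diffusion on Directed Hypergraphs}
\label{sec:compute}

In this section we prove Theorem~\ref{th:compute}. To reach exponentially large times, the algorithm must lengthen its steps as time passes. The following result justifies this.

\begin{proposition}[Decay of Speed]
\label{prop:speed}
In the setting of Theorem~\ref{th:main}, let $\ell:=1+\ln\kappa$, let $g$ minimize $\En$, and suppose that $\A f\ne\emptyset$. Then, for all $t>0$,
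\[
\norm{\A^\circ\Sg_tf}_*\le C\,\ell\,\norm{f-g}_*/t .
\]
\end{proposition}

\subsection{Decay of Speed: Proof of Proposition~\ref{prop:speed}}

\noindent\textbf{Proof Outline.}
A Yosida flow that starts near a point of low speed soon slows down, in any compatible norm. By Lemma~\ref{lemma:yosida}, it also stays close to the true flow. This gives a new point of low speed that is closer to the true flow. We repeat this at geometrically decreasing scales. The repetition is possible because the coefficient of $m$ in the next lemma is exactly~$1$.

\begin{lemma}[Starting Near a Slow Point]
\label{lemma:bb}
Let $G$ be nonexpansive on a finite-dimensional space with norm $\norm\cdot_*$, and let $u'=Gu-u$. If $\norm{u(0)-g}_*\le d$ and $\norm{Gg-g}_*\le m$, then $\norm{u'(t)}_*\le m+2d/\sqrt t$ for all $t>0$.
\end{lemma}

\begin{proof}
For $0\le\sigma\le\tau\le t$, let
$\alpha(\sigma,\tau):=\norm{u(\tau)-u(\sigma)}_*$ and $\beta(\sigma,\tau):=\norm{Gu(\tau)-u(\sigma)}_*$.
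Variation of constants gives
\begin{align*}
\alpha(\sigma,\tau)&\le\int_\sigma^\tau e^{-(\tau-r)}\beta(\sigma,r)\,dr,\\
\beta(\sigma,\tau)&\le e^{-\sigma}\beta(0,\tau)+\int_0^\sigma e^{-(\sigma-r)}\alpha(r,\tau)\,dr .
\end{align*}
The trajectory from $g$ has speed at most $m$, so $\norm{u(\tau)-g}_*\le d+m\tau$. Hence $\beta(0,\tau)\le2d+m(\tau+1)$.

Let $X_{\sigma,\tau}$ be a Poisson variable of mean $\tau$ minus an independent one of mean $\sigma$. With $\chi(i):=2d\operatorname{sgn}(i)+mi$, put
\[
\bar\alpha(\sigma,\tau):=\mathbf E\,\chi(X_{\sigma,\tau}),\qquad
\bar\beta(\sigma,\tau):=\mathbf E\,\chi(X_{\sigma,\tau}+1).
\]
Then $\partial_\tau\bar\alpha=\bar\beta-\bar\alpha$ and $\partial_\sigma\bar\beta=\bar\alpha-\bar\beta$. Also, $\bar\alpha(\sigma,\sigma)=0$ and $\bar\beta(0,\tau)=2d+m(\tau+1)$. So $\bar\alpha$ and $\bar\beta$ satisfy the two integral relations with equality. If $\mu$ is the maximum of $0$, $\alpha-\bar\alpha$ and $\beta-\bar\beta$ over the triangle, then $\mu\le(1-e^{-t})\mu$, and so $\mu=0$. It follows that
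\[
\norm{u'(t)}_*=\beta(t,t)\le m+2d\cdot\Pr\big[X_{t,t}\in\{-1,0\}\big].
\]
By Fourier inversion and $1-\cos r\ge2r^2/\pi^2$ on $[-\pi,\pi]$, each value of $X_{t,t}$ has probability at most $\frac1{2\pi}\int_{-\pi}^\pi e^{-2t(1-\cos r)}dr\le\frac1{2\sqrt t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Suppose first that $\En$ is smooth. By Lemma~\ref{lemma:yosida} and~\eqref{eq:ball}, there is $K=C\ell\ge1$ such that $\norm{\Sg_\tau^\lambda x-\Sg_\tau x}_*\le K\lambda\norm{\A x}_*$ for all $x,\lambda,\tau$.

\smallskip
\noindent\emph{Halving the distance.}
Suppose that $\norm{\A x}_*\le M$ and $\norm{x-y}_*\le d$, where $M,d>0$. Given $\tau>0$, set $\lambda:=d/(4KM)$ and $\widetilde y:=\J_\lambda\Sg^\lambda_\tau x$. The Yosida flow from $x$ has speed at most $M$, so
\[
\norm{\Sg_\tau x-\widetilde y}_*\le(K+1)\lambda M\le d/2 .
\]
We have $\A\widetilde y=\A_\lambda\Sg_\tau^\lambda x$ and $\norm{\J_\lambda y-y}_*\le\lambda\norm{\A y}_*$. Lemma~\ref{lemma:bb}, applied to $G=\J_\lambda$ at time $\tau/\lambda$, gives
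\[
\norm{\A\widetilde y}_*\le\norm{\A y}_*+\frac{2d}{\sqrt{\lambda\tau}}=\norm{\A y}_*+4\sqrt{KMd/\tau}.
\]

\noindent\emph{Repeating the step.}
Suppose that $\norm{x-g}_*\le d$, and start from $y=g$, for which $\A g=0$. Apply the step successively along the trajectory of $x$, with distances $d_j:=2^{-j}d$ and durations $\tau_j:=\frac\tau5(\frac45)^j$ for $j\ge0$. The bound $M$ remains valid, because speed does not increase. The durations sum to $\tau$, so the constructed points converge to $\Sg_\tau x$. By continuity of $\A$,
\begin{equation}
\label{eq:boot}
\norm{\A\Sg_\tau x}_*\le4\sum_{j\ge0}\sqrt{KMd_j/\tau_j}\le43\sqrt{KMd/\tau}.
\end{equation}
Let $d:=\norm{f-g}_*$ and $\Theta:=\sup_{0<\tau\le t}\tau\norm{\A\Sg_\tau f}_*<\infty$. We may assume that both are positive. Apply~\eqref{eq:boot} from $x=\Sg_{\tau/2}f$, with duration $\tau/2$ and $M=2\Theta/\tau$. This gives $\Theta\le86\sqrt{Kd\,\Theta}$, and hence $\Theta\le CKd$.

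\smallskip
\noindent\emph{General energies.}
Translate so that $g=0$, and apply Lemma~\ref{lemma:smooth} with $a=0$. The smooth case gives $\norm{\Sg_{t+\tau}f-\Sg_tf}_*\le C\ell\tau\norm{f-g}_*/t$, and this passes to the limit by \textsf{(F3)}. Divide by $\tau$, let $\tau\to0$, and use \textsf{(F2)}.
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{th:compute}(1)}

By Lemma~\ref{lemma:max}, the preceding results apply to the maximum norm, with $\ell\le\poly(s)$. Fix a minimizer $g\in[-1,1]^N$ of $\Q$. Let $\Gamma\ge1$ be the larger of $1$ and $\max_{u\in N}\omega_u^{-1}\sum_{e:\,u\in\Te\cup\He}w_e$. By~\eqref{eq:subgrad}, $\norm{\A^\circ f}_\infty\le2\Gamma$.

\head{Finite Time.}
Let $0<t<\infty$. Put $b:=\max\{0,\lceil\log_2(\Gamma t)\rceil\}$ and $t_j:=2^{j-b}t$. The algorithm divides $[0,t]$ into the $b+1$ blocks $[0,t_0],[t_0,t_1],\ldots,[t_{b-1},t_b]$. It takes $k$ equal implicit Euler steps in each block.

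For every block, its length times the speed of the exact trajectory at its start is at most $C\ell$. For the first block this follows from $t_0\le1/\Gamma$, and for the others from Proposition~\ref{prop:speed}. By Theorem~\ref{th:main}, a block started from the exact state incurs error at most $C\ell^2\ln(k+1)/k$. Earlier errors are not amplified, since the resolvents are nonexpansive. The total error is therefore at most $\epsilon/2$ for some
\[
k=O\Big(\frac{(b+1)\ell^2}\epsilon\,\log\frac{(b+1)\ell}\epsilon\Big).
\]

Each step is a convex quadratic program. It has one additional variable $d_e\ge0$ for each edge, subject to $d_e\ge x_u-x_v$ for $(u,v)\in\Te\times\He$. It can be solved in polynomial time~\cite{KTK80}. After each step we round to a dyadic vector within distance $\epsilon/(2(b+1)k)$. This keeps the bit lengths polynomial and adds at most $\epsilon/2$ to the error. Since $b\le\poly(s)$, the running time is as claimed.

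\head{The Limit.}
Let $x:=\Sg_tf$ and $d_e(\cdot):=[\Delta_e(\cdot)]^+$. Each $d_e$ is convex and non-negative, so
\[
\Q(g)\le\Q\Big(\frac{x+g}2\Big)\le\frac{\Q(x)+\Q(g)}2-\frac18\sum_ew_e\big(d_e(x)-d_e(g)\big)^2 .
\]
By \textsf{(F4)}, $\Q(x)-\Q(g)\le2\omega(N)/t$. Hence $d_e(x)\le d_e(g)+\rho$ for all $e$, where $\rho:=\sqrt{8\omega(N)/(t\min_ew_e)}$.

Let $r:=x-g\in\R^V$, which vanishes on $T$. Sort the values of $r$ together with $0$. Keeping $0$ fixed, replace each gap $\gamma$ between consecutive values by $[\gamma-\rho]^+$. Call the resulting vector $\widetilde r$, and let $\widetilde g:=g+\widetilde r$. Then $\norm{x-\widetilde g}_\infty\le|V|\rho$, and $\widetilde r_u-\widetilde r_v\le[r_u-r_v-\rho]^+$ for all $u,v$. Thus, for $(u,v)\in\Te\times\He$,
\[
\widetilde g_u-\widetilde g_v\le\max\{g_u-g_v,\ x_u-x_v-\rho\}\le d_e(g).
\]
So $\widetilde g$ is also a minimizer, and after time $t$ the trajectory stays within $|V|\rho$ of it. It follows that $\Sg_\infty f$ exists and that $\norm{\Sg_tf-\Sg_\infty f}_\infty\le2|V|\rho$. This is at most $\epsilon/2$ for some $t$ with $\log t\le\poly(s)+O(\log\frac1\epsilon)$. We apply the finite-time algorithm with this $t$ and with error $\epsilon/2$.\qed

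\subsection{The Lower Bound: Proof of Theorem~\ref{th:compute}(2)}

SETH~\cite{IP01} states that for every $\delta>0$ there is $r$ such that $r$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. Given a formula, we construct a diffusion that runs through all assignments and records whether one of them is satisfying. The recorded signal has size $\Omega(2^{-n})$.

\head{A Circuit That Visits Every Assignment.}
The circuit has the constants $\pm1$ and two \emph{clocks}, $y_0(t):=2e^{-t}-1$ and $\bar y_0:=-y_0$. Its other gates compute maxima, minima and convex combinations. With $c_i:=1/(2^{i+1}-1)$, define for $1\le i<n$
\[
y_i:=(1-c_i)\max\{y_{i-1},\bar y_{i-1}\}-c_i,\qquad
\bar y_i:=(1-c_i)\min\{y_{i-1},\bar y_{i-1}\}+c_i .
\]
Since $(1-c_i)c_{i-1}=2c_i$, we have $y_i=-\bar y_i=c_ix_i$, where $x_0:=y_0$ and $x_i:=2|x_{i-1}|-1$. Number the variables from $0$ to $n-1$, and represent the positive and negative literals of variable $i$ by $y_i$ and $\bar y_i$. The output gate is the minimum, over the clauses, of the maximum of their literals.

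If the output is ever positive, then the signs of the $y_i$ give a satisfying assignment. Conversely, let $\sigma_0,\ldots,\sigma_{n-1}\in\{\pm1\}$ be satisfying. Define numbers by $x_n:=0$ and $x_i:=\sigma_i(1+x_{i+1})/2$. By downward induction, $2^{i-n}\le|x_i|\le1-2^{i-n}$ for $i<n$. The clock $y_0$ takes the value $x_0$ at some time $t\le n+1$. At that time $\sigma_iy_i\ge\gamma:=2^{-n-1}$ for all $i$, so the output is at least $\gamma$.

Number the gates $1,\ldots,M$ in topological order, with the clocks first and the output last. Let $g_j(t)$ be the value of gate $j$. It lies in $[-1,1]$ and is $2$-Lipschitz in $t$.

\head{The Directed Graph.}
Put $\beta:=\gamma/(4M)$, $R:=16/\beta^2$ and $\eta:=\beta/(4RM)$. There are two stationary vertices $\oplus$ and $\ominus$, with densities $1$ and $-1$, which represent the constants. There is a vertex $j$ for each gate, and a \emph{detector} vertex $M+1$. Vertex $j$ has weight $\omega_j:=\eta^j$. It \emph{owns} the edges listed below, and an owned edge of \emph{rate} $\lambda$ has weight $\lambda\omega_j$.
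\begin{compactitem}
\item The clocks own the edges $1\to\ominus$ and $\oplus\to2$, respectively, of rate $1$.
\item A convex combination $j$ with coefficients $\lambda_i$ owns $i\to j$ and $j\to i$, of rate $R\lambda_i$, for each input $i$.
\item A maximum $j$ owns $i\to j$ of rate $R$ for each input $i$, and $j\to\ominus$ of rate $R\beta/4$.
\item A minimum $j$ owns $j\to i$ of rate $R$ for each input $i$, and $\oplus\to j$ of rate $R\beta/4$.
\item The detector owns $M\to M+1$, of rate $R$.
\end{compactitem}
Initially, $f_j=g_j(0)$ for $j\le M$, and $f_{M+1}=[g_M(0)]^+$. The length of the instance is polynomial in the size of the formula.

\begin{lemma}[The Diffusion Follows the Circuit]
\label{lemma:track}
For all $j\le M$ and $t\ge0$, we have $|f_j(t)-g_j(t)|\le j\beta$.
\end{lemma}

\begin{proof}
All edges are normal, so the trajectory is continuously differentiable. It stays in $[-1,1]^V$. Each later vertex owns at most two edges at $j$. Together, these edges contribute at most $4RM\eta=\beta$ to $|f_j'|$. For a clock, this gives $|(f_j-g_j)'+(f_j-g_j)|\le\beta$, and hence $|f_j-g_j|\le\beta$.

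For any other gate, assume by induction that its inputs have error at most $(j-1)\beta$. We claim that whenever $|f_j-g_j|>j\beta$, the edges owned by $j$ move $f_j$ towards $g_j$ at rate at least $4$.
\begin{compactitem}
\item For a convex combination, they contribute $R(\sum_i\lambda_if_i-f_j)$. This has the correct sign and magnitude at least $R\beta$.
\item For a maximum with $f_j>g_j+j\beta$, every input is below $f_j$. Only the edge to $\ominus$ is active, and it contributes $-\frac{R\beta}4(f_j+1)\le-\frac{R\beta^2}4=-4$.
\item For a maximum with $f_j<g_j-j\beta$, some input exceeds $f_j+\beta$. The owned edges contribute at least $R\beta-R\beta/2\ge4$.
\end{compactitem}
A minimum is symmetric. The remaining edges contribute at most $\beta\le1$, and $g_j$ is $2$-Lipschitz. So $|f_j-g_j|$ decreases whenever it exceeds $j\beta$. Since it starts at $0$, it never exceeds $j\beta$.
\end{proof}

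The detector satisfies $f_{M+1}'=R[f_M-f_{M+1}]^+$, so its density is non-decreasing. If the formula is unsatisfiable, then the detector starts at $0$, and Lemma~\ref{lemma:track} gives $f_M\le M\beta=\gamma/4$ at all times. Hence $f_{M+1}\le\gamma/4$ at all times.

Whenever $f_{M+1}<g_M-(M+1)\beta$, the detector rises at rate at least $R\beta>2$. Hence $f_{M+1}\ge g_M-(M+1)\beta$ at all times. If the formula is satisfiable, it follows that $f_{M+1}(t)\ge\gamma/2$ for all $t\ge n+1$.

Computing $f_{M+1}$ to error $\epsilon=\gamma/16$, at time $n+1\le|V|$ or at time $\infty$, therefore decides satisfiability. An algorithm with running time $\epsilon^{-(1-\delta)}\poly(s)$ would solve $r$-SAT in time $2^{(1-\delta)n}\poly(n)$ for every fixed $r$. This contradicts SETH.\qed

\section{Rates for Nonlinear Parabolic Equations}
\label{sec:pde}

We deduce both parts of Theorem~\ref{th:pde} from Theorem~\ref{th:split}.

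\begin{proof}[Proof of Theorem~\ref{th:pde}(1)]
Choose a dense sequence of simple functions in $L^2(\Omega)$. The first $j$ of them generate a finite partition of the union of their supports. Let $\Pi_j$ average over the parts of positive measure and vanish elsewhere. These operators form an approximating sequence for $\norm\cdot_\infty$. We are in the Markov case, and Theorem~\ref{th:split}(b) is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pde}(2)]
After shifting the argument of $\varphi$, we may assume that $u_0$ has mean zero. By the maximum principle, both the solution and the iterates stay between the essential infimum and supremum of $u_0$. We may therefore take $\varphi$ to be affine with slope $1$ on each side of this range.

Let $\Hs$ be the space of mean-zero distributions in $H^{-1}(\mathbb T^d)$, with norm $\norm{\nabla\Delta^{-1}f}_2$. Let $\En(f):=\int_{\mathbb T^d}\int_0^{f(x)}\varphi(r)\,dr\,dx$ for $f\in L^2$, and $\En(f):=\infty$ otherwise. We use three classical facts~\cite{Bre71,BS73}. This function is an energy. Its subdifferential is $\A f=-\Delta\varphi(f)$, defined when $f\in L^2$ and $\varphi(f)\in H^1$. Its resolvents are nonexpansive in $L^1$ on data from $L^2$.

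Let $\norm\cdot_*$ be the total variation norm of a measure, with value $\infty$ on other distributions. It is a supremum of pairings with smooth functions, so it is lower semicontinuous on $\Hs$. It agrees with the $L^1$ norm on functions. The convolutions $\Pi_j$ with product Fej\'er kernels form an approximating sequence. Applying the $L^1$ bound to $\Pi_jf$ and $\Pi_jg$, and letting $j\to\infty$, shows that $\norm\cdot_*$ is compatible.

Let $a:=-\Delta\varphi(u_0)$, so that $\norm a_*<\infty$. Integration by parts gives $\norm{\nabla\Pi_j\varphi(u_0)}_2^2\le\norm{\varphi(u_0)}_\infty\norm a_*$. Hence $\varphi(u_0)\in H^1$ and $a\in\A u_0$. Apply Theorem~\ref{th:split}(a) with $L:=1+\ln\frac1h$. The error $r:=u_k-u(kh)$ splits as $r_1+r_2$, where
\[
\norm{r_1}_*\le CLh\ln(k+1)\norm a_*,\qquad
\norm{r_2}\le Ch^2\ln(k+1)\norm a .
\]

Let $\rho$ be a standard mollifier supported in a ball of radius $h$. The flow and the resolvents commute with translations and are nonexpansive in $L^1$. Thus translating $r$ by a vector of length at most $h$ changes it by at most $2h\,\mathrm{TV}(u_0)$ in $L^1$, where $\mathrm{TV}(u_0)$ is the variation of $u_0$. Also, by Parseval's identity, $\norm{\rho*r_2}_1\le\norm{\rho*r_2}_2\le C(d)\,h^{-1}\norm{r_2}$. Therefore
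\[
\norm r_1\le\norm{r-\rho*r}_1+\norm{\rho*r_1}_1+\norm{\rho*r_2}_1
\le2h\,\mathrm{TV}(u_0)+C(d)\,h\ln(k+1)\big(L\norm a_*+\norm a\big),
\]
which is the required bound.
\end{proof}

\end{document}
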